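# TESTING SIMILAR MEANS: TWO SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of testing whether $m$ distributions over $\{0,\dots,n\}$ have means that lie within $\gamma n$ of one another, or are $\epsilon$-far from having this property. Levi, Ron and Rubinfeld proved two main theorems about it. When the algorithm chooses which distribution to sample, $O(\log^2(1/\epsilon)/\epsilon^2)$ queries suffice. When the distributions are chosen at random, $(1-\gamma)m^{1-\tilde O(\sqrt{\epsilon/\gamma})}$ samples are necessary. We give short, self-contained proofs of both theorems, in which the only tail bound is Markov's inequality. The proofs also remove the logarithmic losses: the upper bound becomes $O(1/\epsilon^2)$, which is optimal, and the lower bound becomes $m^{1-O(\sqrt{\epsilon/\gamma})}$.

## 1. Introduction

A collection $\mathcal D=(D_1,\dots,D_m)$ of distributions over $\{0,\dots,n\}$ has *$\gamma$-similar means* if no two of its means differ by more than $\gamma n$. Levi, Ron and Rubinfeld [8] asked how many samples are needed to tell such a collection from one that is $\epsilon$-far from the property in average $\ell_1$ distance. They showed that the answer depends sharply on who selects the distribution to be sampled. In the *query model* the algorithm does, and the complexity is independent of $m$ [8, Theorem 1]. In the *sampling model* the selection is random, and the complexity is nearly linear in $m$ when $\epsilon$ is much smaller than $\gamma$ [8, Theorem 3].

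The purpose of this paper is to give simpler proofs of these two theorems. The proofs use no result of [8], and the other citations serve only to credit ideas.

### 1.1. Our Contributions

RESULTS IN THE QUERY MODEL. We give a tester that makes $O(1/\epsilon^2)$ queries (Theorem 1). This improves the $O(\log^2(1/\epsilon)/\epsilon^2)$ bound of [8] and matches the lower bound in [8, Corollary 2].

As in [8], the tester computes lower and upper estimates of the means of randomly selected distributions. The difficulty is that a mean may exceed a threshold by a tiny amount, and yet be expensive to bring down to that threshold. In [8] this is handled by a three-stage procedure, which locates quantiles, estimates the atoms at those quantiles, and then estimates the means of modified distributions. Its analysis uses several Chernoff bounds and a case distinction, and it is followed by a bucketing argument.

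Our estimate is the solution of one equation in the samples, and its analysis consists of computing the expectations of a product and of its reciprocal. We need no buckets either: the $j$-th selected distribution is examined with accuracy proportional to $j\epsilon$.

RESULTS IN THE SAMPLING MODEL. We prove that $m^{1-O(\sqrt{\epsilon/\gamma})}$ samples are necessary, for every $n\ge1$ (Theorem 2). Compared with [8], the factor $1-\gamma$ and the logarithm in the exponent are gone.

Both proofs use two random variables with matching moments. In [8] these are built from the roots and derivatives of Chebyshev polynomials. Their probabilities are then rounded to multiples of $1/m$, each collection is recast as a pair of distributions over $\{1,\dots,m\}$, and an indistinguishability theorem of Valiant [12] is applied.

We obtain the random variables from one finite-difference identity. Our instances consist of coins with independent random biases, together with coins of bias zero. Nothing has to be rounded, and the two instances look exactly alike unless some coin is tossed many times. A union bound therefore takes the place of Valiant's theorem.

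### 1.2. Related Work

The closest work is [8], and we know of no other proof of either theorem. From it we keep the outline of the tester, the statement of Lemma 1 (their Lemma 2, up to normalization), and the plan of matching the moments of coin biases. The recent quantum tester of Gao, Xu, Zheng and Li [3] retains the quantiles and buckets of [8]. The continuity that we use in Lemma 1 is also noted in [3].

The product in Algorithm 1 is a known "betting" statistic for the mean of a nonnegative variable; see Kaplan [7], Hendriks [5], and Waudby-Smith and Ramdas [13]. The first item of Lemma 2 is its standard guarantee. What we supply is the second item, which ties the statistic to $\ell_1$ distance. The reweighting in that proof has the same form as the one Honda and Takemura [6] use for the Kullback–Leibler divergence.

Trading the number of trials against their accuracy is Levin's work investment strategy; see Goldreich [4] and Berman, Raskhodnikova and Yaroslavtsev [1]. Diakonikolas and Kane [2] used a version with no logarithmic loss to test whether all the distributions in a collection are equal.

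Lemma 3 is a variant of Špalek's dual polynomial for OR [10], which extends ideas of Buhrman and Szegedy. His construction is supported on the perfect squares and one extra point, and the extra point makes the weights decay quadratically. We place that point just below zero, so that one of our two variables is concentrated on it. Lower bounds from matching moments and rare collisions appear in Raskhodnikova, Ron, Shpilka and Smith [9]. Drawing parameters independently from moment-matched priors is standard in statistics; see Wu and Yang [14] and, for coins, Tian, Kong and Valiant [11].

### 1.3. Extensions and Further Research

Both proofs carry over to the normalized Earth Mover's Distance, which is also considered in [8]. That distance is at most the $\ell_1$ distance, so Theorem 1 applies unchanged. It is at least the difference of the normalized means, so the far instances in the proof of Theorem 2 remain $\epsilon/2$-far.

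We do not revisit the upper bounds of [8] in the sampling model, or the extension to several intervals. In particular, we do not determine the exact exponent of $m$ in the sampling model.

## 2. Preliminaries

Write $[m]=\{1,\dots,m\}$. We divide all samples by $n$, so from now on every distribution is over $\{0,1/n,\dots,1\}$, and its mean $\mu(D)$ lies in $[0,1]$. Let $0\le\gamma\le1$ and $0<\epsilon\le1$. A collection $\mathcal D$ has *$\gamma$-similar means* if $|\mu(D_i)-\mu(D_{i'})|\le\gamma$ for all $i,i'$. It is *$\epsilon$-far* if
$$\frac1m\sum_{i=1}^m\|D_i-D_i^*\|_1>\epsilon$$
for every collection $\mathcal D^*$ with $\gamma$-similar means. A *tester* accepts every collection that has the property, and rejects every $\epsilon$-far collection, each with probability at least $2/3$. It has one of two kinds of access.

1. **The Query Model.** The tester names an index $i\in[m]$ and receives a fresh sample from $D_i$.
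2. **The Sampling Model.** The tester receives independent pairs $(i,X)$, with $i$ uniform in $[m]$ and $X\sim D_i$.

Let $\Delta(D,D')=\frac12\|D-D'\|_1$. For jointly distributed $X\sim D$ and $X'\sim D'$ we have the elementary inequalities
$$|\mu(D)-\mu(D')|\le\Delta(D,D')\le\Pr[X\ne X'].\tag{2.1}$$
A *coin of bias $b$* is the distribution on $\{0,1\}$ with mean $b$.

## 3. Results for the Query Model

For $x,y\in[0,1]$, define the costs of raising a mean to $x$ and of lowering it to $y$:
$$d^{\uparrow}(D,x)=\min_{\mu(D')\ge x}\Delta(D,D'),\qquad d^{\downarrow}(D,y)=\min_{\mu(D')\le y}\Delta(D,D').$$
Let $\overline D$ be the distribution of $1-X$ for $X\sim D$. Then $d^{\uparrow}(D,x)=d^{\downarrow}(\overline D,1-x)$.

Moving mass $\alpha$ from nonzero points to $0$ lowers the mean by at least $\alpha/n$. Hence the nonincreasing function $d^{\downarrow}(D,\cdot)$ is $n$-Lipschitz, and both costs are continuous.

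### 3.1. A Separating Interval

**Lemma 1.** *If $\mathcal D$ is $\epsilon$-far, then there are $0<x\le y<1$ with $y-x=\gamma$ such that both*
$$G(x)=\frac1m\sum_{i=1}^m d^{\uparrow}(D_i,x)\qquad\text{and}\qquad H(y)=\frac1m\sum_{i=1}^m d^{\downarrow}(D_i,y)$$
*exceed $\epsilon/4$.*

*Proof.* The functions $G$ and $H$ are continuous and nonnegative, and $G(0)=H(1)=0$. By the intermediate value theorem, $G(x)=H(x+\gamma)$ for some $x\in[0,1-\gamma]$. Put $y=x+\gamma$.

Each $D_i$ can be given a mean in $[x,y]$ at a $\Delta$-cost of at most $d^{\uparrow}(D_i,x)+d^{\downarrow}(D_i,y)$: move along the segment towards the relevant minimizer, and stop when the mean enters $[x,y]$. Since $\mathcal D$ is $\epsilon$-far, $G(x)+H(y)>\epsilon/2$. Thus $G(x)=H(y)>\epsilon/4$, which also forces $x>0$ and $y<1$. $\square$

### 3.2. The Algorithm

We need an estimate that is rarely above the mean, but is likely to be above a threshold $y$ whenever lowering the mean to $y$ is costly.

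---

**Algorithm 1:** $\mathrm{Lower}(D,\beta,T)$, for $0<\beta\le1$ and $T>1$

1. Draw $s=\lceil\ln(2T)/\beta^2\rceil$ samples $X_1,\dots,X_s$ from $D$. For $y>0$ let
$$P(y)=\prod_{a=1}^s\frac{1+\beta X_a/y}{1+\beta}.$$
2. If all the samples are $0$, return $\ell=0$. Otherwise return the solution $\ell>0$ of $P(\ell)=T$.

---

If some sample is nonzero, then $P$ decreases strictly and continuously from $\infty$ to $(1+\beta)^{-s}<1$, so the solution exists and is unique. If all the samples are $0$, then $P<1$ everywhere. In both cases, for every $y>0$,
$$\ell>y\iff P(y)>T.\tag{3.1}$$

**Lemma 2.** *The value $\ell$ returned by $\mathrm{Lower}(D,\beta,T)$ satisfies the following.*

1. $\Pr[\ell>\mu(D)]\le1/T$.
2. *If $0<y\le1$ and $d^{\downarrow}(D,y)>\beta$, then $\Pr[\ell>y]\ge1/2$.*

*Proof.* If $\mu(D)=0$, then $\ell=0$. Otherwise $P(\mu(D))$ is a product of independent positive factors of expectation $1$, and the first item follows from (3.1) and Markov's inequality.

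For the second item, draw $X\sim D$. Set $X'=0$ with probability $\beta X/(y+\beta X)$, and set $X'=X$ otherwise. Then
$$\rho\stackrel{\rm def}{=}\Pr[X'\ne X]=\mathrm E\left[\frac{\beta X}{y+\beta X}\right],\qquad \mathrm E[X']=\mathrm E\left[\frac{yX}{y+\beta X}\right]=\frac{\rho}{\beta}\,y.$$
If $\rho\le\beta$, then the distribution of $X'$ has mean at most $y$ and, by (2.1), is within $\Delta$-distance $\beta$ of $D$. This contradicts the hypothesis. So $\rho>\beta$, and
$$\mathrm E\left[\frac{1+\beta}{1+\beta X/y}\right]=(1+\beta)(1-\rho)\le1-\beta^2.$$
By (3.1), Markov's inequality and independence,
$$\Pr[\ell\le y]=\Pr\left[\frac1{P(y)}\ge\frac1T\right]\le T(1-\beta^2)^s\le Te^{-\beta^2s}\le\frac12.\qquad\square$$

---

**Algorithm 2:** the tester

1. Let $r=\lceil20/\epsilon\rceil$. Independently for each $j\in[r]$, select $i\in[m]$ uniformly and compute
$$\ell_j=\mathrm{Lower}(D_i,\ j/r,\ 10j^2),\qquad u_j=1-\mathrm{Lower}(\overline{D_i},\ j/r,\ 10j^2).$$
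2. REJECT if $\max_j\ell_j-\min_ju_j>\gamma$, and ACCEPT otherwise.

---

**Theorem 1.** *For all $m$, $n$, $\gamma$ and $\epsilon$, Algorithm 2 is a tester for $\gamma$-similar means in the query model, and it makes $O(1/\epsilon^2)$ queries.*

*Proof.* The number of queries is at most
$$2r+2r^2\sum_{j\ge1}\frac{\ln(20j^2)}{j^2}=O(1/\epsilon^2).$$

Suppose that $\mathcal D$ has $\gamma$-similar means. By the first item of Lemma 2, except with probability at most $2\sum_{j\ge1}1/(10j^2)=\pi^2/30<1/3$, in every round $j$ the mean of the selected distribution is at least $\ell_j$ and at most $u_j$. In that case the algorithm accepts.

Suppose that $\mathcal D$ is $\epsilon$-far, and take $x,y$ from Lemma 1. Let $f_j$ be the fraction of indices $i$ with $d^{\downarrow}(D_i,y)>j/r$. A number $d\in[0,1]$ exceeds at least $rd-1$ of the numbers $1/r,2/r,\dots,1$. Averaging over $i$ gives
$$\sum_{j=1}^rf_j\ge rH(y)-1\ge4.$$
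By the second item of Lemma 2, $\Pr[\ell_j>y]\ge f_j/2$. The rounds are independent, so
$$\Pr\Big[\max_j\ell_j\le y\Big]\le\prod_{j=1}^r(1-f_j/2)\le e^{-2}.$$
The same argument, applied to the distributions $\overline{D_i}$ and the threshold $1-x$, gives $\Pr[\min_ju_j\ge x]\le e^{-2}$. Hence with probability at least $1-2e^{-2}>2/3$ we have $\max_j\ell_j-\min_ju_j>y-x=\gamma$, and the algorithm rejects. $\square$

## 4. Results for the Sampling Model

**Theorem 2.** *Fix $0<\eta<1$ and let $C=12/\sqrt{\eta(1-\eta)}$. For all $n\ge1$, $m\ge2/\eta$, $0<\gamma<1$ and $0<\epsilon\le(1-\eta)(1-\gamma)$, every tester for $\gamma$-similar means in the sampling model takes at least*
$$m^{1-C\sqrt{\epsilon/\gamma}}$$
*samples.*

The restriction on $\epsilon$ makes explicit the assumption $1-\gamma=\Omega(\epsilon)$ that accompanies [8, Theorem 3]. The instances constructed in [8] have $\epsilon\le(1-\gamma)/2$, which is the case $\eta=1/2$ and $C=24$.

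Some restriction is necessary, because no collection is $\epsilon$-far when $\epsilon\ge1-\gamma$. Indeed, any mean can be brought into $[\frac{1-\gamma}2,\frac{1+\gamma}2]$ by mixing in a point mass at $0$ or $1$ with weight at most $\frac{1-\gamma}2$.

The proof rests on two random variables with matching moments, one of which is nonnegative while the other is usually negative.

**Lemma 3.** *For every integer $t\ge0$ and every $0<h<1/3$, there are finitely supported random variables $Z^+\in[0,t^2]$ and $Z^-\in[-h,t^2]$ such that*

1. $\Pr[Z^-\ne-h]\le3h$, *and*
2. $\mathrm E[p(Z^+)]=\mathrm E[p(Z^-)]$ *for every polynomial $p$ of degree at most $t$.*

The proof is in Subsection 4.1. We apply the lemma with
$$h=\frac{\eta}{36},\qquad t=\left\lfloor\sqrt{h\gamma/\delta}\right\rfloor,\qquad\text{where}\quad\delta=\frac{\epsilon}{1-\eta}\le1-\gamma,$$
and we put $Y^\pm=\gamma-(\delta/h)Z^\pm$. Then
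$$Y^+\in[0,\gamma],\qquad Y^-\in[0,\gamma+\delta]\subseteq[0,1],\qquad\Pr[Y^-\ne\gamma+\delta]\le\eta/12.\tag{4.1}$$

Let $k=\lfloor m/2\rfloor$, and define two random collections $\mathcal D^+$ and $\mathcal D^-$. In $\mathcal D^\pm$, the first $k$ distributions are coins whose biases are independent copies of $Y^\pm$. The remaining distributions are coins of bias $0$.

**Lemma 4.** *For any algorithm that takes $s$ samples, the probabilities of accepting $\mathcal D^+$ and $\mathcal D^-$ differ by at most $\binom{s}{t+1}m^{-t}$. Here the probabilities include the random choice of the collection.*

This lemma is proved in Subsection 4.2.

*Proof of Theorem 2.* By (4.1), $\mathcal D^+$ always has $\gamma$-similar means. We claim that $\mathcal D^-=(D_1,\dots,D_m)$ is $\epsilon$-far with probability at least $5/6$.

Let $N$ be the number of its coins of bias $\gamma+\delta$. By (4.1) and Markov's inequality, $\Pr[k-N\ge\eta k/2]\le1/6$. Also $k\ge(m-1)/2\ge(1-\eta/2)m/2$. So with probability at least $5/6$,
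$$N>(1-\eta/2)k\ge(1-\eta)m/2.$$
Pair each coin $D_i$ of bias $\gamma+\delta$ with the coin $D_{i+k}$, whose bias is $0$. If $\mathcal D^*$ has $\gamma$-similar means, then (2.1) gives
$$\|D_i-D_i^*\|_1+\|D_{i+k}-D_{i+k}^*\|_1\ge2\delta$$
for each of these $N$ disjoint pairs. The average distance to $\mathcal D^*$ is therefore at least $2\delta N/m>(1-\eta)\delta=\epsilon$, which proves the claim.

A tester thus accepts $\mathcal D^+$ with probability at least $2/3$, and accepts $\mathcal D^-$ with probability at most $1/3+1/6$. If it takes $s$ samples, Lemma 4 gives
$$\binom{s}{t+1}\ge\frac{m^t}6.$$
In particular $s\ge1$. If $t\ge2$, the left side is at most $s^{t+1}/6$, so $s\ge m^{1-1/(t+1)}$. Hence $s\ge m^{1-2/(t+1)}$ for every $t\ge0$. Finally,
$$\frac2{t+1}<2\sqrt{\frac{\delta}{h\gamma}}=C\sqrt{\epsilon/\gamma}.\qquad\square$$

### 4.1. Proof of Lemma 3

For integers $-t\le j\le t$, let
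$$w_j=\frac1{j^2+h}\binom{2t}{t+j},\qquad A=\sum_{j\text{ even}}w_j,\qquad B=\sum_{j\text{ odd}}w_j.$$
The central binomial coefficient is the largest, and the sum of $1/j^2$ over all odd integers is $\pi^2/4<3$. Therefore
$$B\le3\binom{2t}t=3hw_0\le3hA<A.$$

To generate $Z^+$, select each even $j$ with probability $w_j/A$ and output $j^2$. To generate $Z^-$, select each odd $j$ with probability $w_j/A$ and output $j^2$; with the remaining probability $1-B/A$, output $-h$. The first item holds because $B/A\le3h$.

For the second item, we may subtract a constant from $p$ and assume that $p(-h)=0$. Then $p(z)=(z+h)q(z)$, where $q$ is zero or has degree less than $t$, and
$$A\cdot\big(\mathrm E[p(Z^+)]-\mathrm E[p(Z^-)]\big)=\sum_{j=-t}^t(-1)^jw_j\,p(j^2)=\sum_{j=-t}^t(-1)^j\binom{2t}{t+j}q(j^2).$$
Up to sign, the last sum is a finite difference of order $2t$ of the polynomial $x\mapsto q(x^2)$. This polynomial is zero or has degree less than $2t$, so the sum vanishes. $\square$

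### 4.2. Proof of Lemma 4

Condition on the sequence of $s$ sampled indices, which is uniform in $[m]^s$ and independent of the collection. Suppose that no index occurs more than $t$ times.

Since the biases are independent, the probability of any given sequence of outcomes is a product with one factor for each coin. The factors for $i>k$ are the same in the two collections. If a coin $i\le k$ shows $a$ ones and $b$ zeros, its factor is
$$\mathrm E\big[(Y^\pm)^a(1-Y^\pm)^b\big].$$
This is the expectation of a fixed polynomial of degree $a+b\le t$ in $Z^\pm$, so by Lemma 3 it is also the same in the two collections. The conditional distributions of the algorithm's input therefore coincide.

It follows that the acceptance probabilities differ by at most the probability that some index occurs at least $t+1$ times. Any $t+1$ given samples share an index with probability $m^{-t}$, and a union bound gives $\binom s{t+1}m^{-t}$. $\square$
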